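# Combinatorial Bandits with Linear Constraints: Logarithmic Regret without the Factor $m$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider combinatorial bandits with $N$ arms, at most $m$ pulls per round, and known linear long-term constraints. Liu, Xu, Wang and Fang obtained regret $O(mN\log T/\Delta_{\min})$ for this problem, with zero expected constraint violation. We propose an algorithm, SPREAD, with the same violation guarantee and regret
$$O\big(N(\log T+m\log^*m)/\Delta_{\min}\big),$$
where $\log^*$ is the iterated logarithm. Rewards may be arbitrarily dependent across arms, and the underlying linear program may be degenerate or have many optimal solutions. We also prove a lower bound of $\Omega(N(\log T+m)/\Delta_{\min})$ for horizons above a polynomial threshold. Thus the coefficient of $\log T$ has the optimal order, and the remaining term is optimal up to $\log^*m$. SPREAD enumerates extreme points. A second version solves polynomially many linear programs and has the same regret when the optimal solution is unique.

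## 1 Introduction

We work in the model of Liu et al. [1]. There are $N$ arms and $T\ge2$ rounds. In round $t$ the agent chooses $a(t)\in\{0,1\}^N$ with $\|a(t)\|_1\le m\le N$. It collects and observes the reward $f_i(t)$ of each chosen arm. The vectors $f(t)\in[0,1]^N$ are i.i.d. over time with unknown mean $\mu$. The coordinates of $f(t)$ may have any joint distribution.

A known affine map $g:\mathbb R^N\to\mathbb R^K$ describes the long-term constraints, and $\mathrm{Vio}(\tau)=\sum_{t\le\tau}g(a(t))$. The associated linear program (LP), assumed feasible, is
$$\max_{x\in\mathcal D}\langle\mu,x\rangle,\qquad \mathcal D=\{x\in[0,1]^N:\ \|x\|_1\le m,\ g(x)\le0\}.$$
Let $\mathcal X^*$ be its optimal set, and fix an optimal extreme point $x^*$. Let $\mathrm{OPT}(T)$ be the expected reward of the best feasible policy. The expected average action of a feasible policy lies in $\mathcal D$, so
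$$Regret_T:=\mathrm{OPT}(T)-E\sum_{t\le T}\langle f(t),a(t)\rangle\ \le\ E\sum_{t\le T}\langle\mu,x^*-a(t)\rangle. \tag{1}$$

### 1.1 Related problems and previous results

Table 1 lists the closest results. The gap $\Delta_{\min}$ is defined in Section 2.1.

Table 1: Problem-dependent regret. "Per round" means that every action must belong to a given family of sets. A dagger marks omitted lower-order terms.

| Algorithm | Constraints | Assumptions | Order of $\Delta_{\min}\cdot$ regret |
|---|---|---|---|
| UCB-LP [1] | long-term | none | $mN\log T$ |
| CombUCB1 [2] | per round | any dependence | $mN\log T$ † |
| ESCB [3, 4] | per round | independent arms | $N\log^2m\,\log T$ † |
| BG-CTS [5] | per round | independent arms | $N\log m\,\log T$ † |
| RegretMED [6] | per round | independent arms | $N\log T+mN\log N\log^2\frac{4m}{\Delta_{\min}}$ † |
| **SPREAD** (Theorem 1) | long-term | none | $N\log T+mN\log^*m$ |
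| **SPREAD-LP** (Theorem 3) | long-term | unique optimum | $N\log T+mN\log^*m$ |
| **Lower bound** (Theorem 2) | long-term | $T\ge(N/\Delta_{\min}^2)^2$ | $N\log T+mN$ |

**Long-term constraints.** The model covers knapsacks with deterministic costs and fairness quotas. Logarithmic bounds for knapsacks with $m=1$ appear in [7], and $\sqrt T$ bounds for their combinatorial version in [8]. To our knowledge, Theorem 1 of [1] is the best problem-dependent bound for general $m$ and general linear constraints.

**Independent arms.** With per-round constraints and independent rewards, the factor $m$ was reduced in [3, 4, 5]. Wagenmaker, Katz-Samuels and Jamieson [6] removed it from the coefficient of $\log T$ by experimental design. Their additive term is a Gaussian width, and Table 1 shows their worst-case estimate of it. These guarantees rely on independence.

**Lower bounds.** The $N\log T$ term is classical [9]. Chen et al. [10] used set families with small intersections to show that combinatorial pure exploration needs a term independent of the confidence level. Our $mN$ lower bound uses a family of this kind, with a different argument.

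### 1.2 Discussion: why long-term constraints help

With per-round constraints and dependent rewards, the factor $m$ cannot be removed. Split the arms into $N/m$ groups, and give all arms in a group the same reward. Every consistent algorithm that pulls one whole group per round then satisfies
$$\liminf_T Regret_T/\ln T\ge m(N-m)/(4\Delta_{\min})$$
on the Bernoulli instance of [2, Proposition 1]. If $\mathcal D$ is the convex hull of the groups, UCB-LP is such an algorithm. A better analysis of UCB-LP therefore cannot improve its bound.

Long-term constraints restrict only the average action. The agent can pull the $m$ arms of a doubtful group in different rounds, obtaining independent samples, and fill the other slots with good arms. The difficulty is that the good arms are unknown too. SPREAD fills those slots using a faster, less reliable learner, whose spare slots are filled in the same way.

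### 1.3 Our contributions

(a) We replace $m\log T$ in the main theorem of [1] by $\log T+m\log^*\min\{m,T\}$, with no additional assumption on the instance. The new bound is never of larger order, and it saves a factor of order $m$ for large $T$.

(b) We prove that both $N\log T/\Delta_{\min}$ and $mN/\Delta_{\min}$ are necessary in the worst case. For independent arms, a simpler version of SPREAD matches their sum up to a constant.

(c) We give an LP-based version that avoids enumeration and retains the bound whenever $|\mathcal X^*|=1$.

We do not know whether $\log^*m$ is necessary for dependent arms, or whether (c) holds without uniqueness. Our absolute constants are large and have not been optimized.

## 2 Main results

This section gives the algorithms and their guarantees. Complete proofs are in the appendices.

### 2.1 Preliminary: notation and existing techniques

**Notation.** Let $\mathcal B$ be the set of extreme points of $\mathcal D$. Put $\Delta_x=\langle\mu,x^*-x\rangle\in[0,m]$ for $x\in\mathcal D$, and $\Delta_{\min}=\min_{x\in\mathcal B\setminus\mathcal X^*}\Delta_x$, as in [1]. We exclude the trivial case $\mathcal X^*=\mathcal D$. The number $\log^*u$ is the least $r\ge1$ such that $r$ applications of $\ln$ bring $u$ to at most $1$. The letter $C$ denotes absolute constants that may change from line to line.

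**Covering a set of candidates.** The first tool is an approximate optimal design. Recomputing such a design on the surviving candidates in each round is an idea from Policy Elimination [11]. We set $0/0=0$.

**Lemma 1** *Every nonempty compact $V\subseteq\mathcal D$ has a cover: a point $c\in\mathrm{conv}\,V$ with $\sum_ix_i/c_i\le2N$ for all $x\in\mathrm{conv}\,V$. One can be found with $O(N\log 2N)$ linear optimizations over $V$.*

**Sharing a round.** The second tool follows from the integrality of flows, as in [12].

**Lemma 2** *Let $p^1,\dots,p^Q\in\mathcal D$, and let $(\pi_q)$ be a probability vector. One can sample disjoint sets $S^1,\dots,S^Q\subseteq[N]$ such that $\Pr[i\in S^q]=\pi_qp_i^q$, $|S^q|\le\lceil\pi_qm\rceil$ and $\sum_q|S^q|\le m$.*

We also use mixture supermartingales [13], horizon-dependent confidence levels as in MOSS [14], and the charging of estimation errors to individual arms as in [15, 1].

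### 2.2 The general algorithm SPREAD and its performance analysis

**Levels.** Put $d_1=\max\{\ln T,4\}$, and $d_{q+1}=(\ln d_q)^2$ as long as $d_q>16$. Let $Q$ be the last index. Then $Q=O(\log^*T)$, $4\le d_Q\le16$, and $7<d_{q+1}\le d_q/2$. Level $q$ receives a share $\pi_q=d_q^{-1}/\sum_{q'}d_{q'}^{-1}$ of every round, and at most $k_q=\lceil\pi_qm\rceil$ pulls. These parameters satisfy
$$2/d_q\le\pi_q\le16/d_q,\qquad k_qd_q\le16m+d_q\le5md_q. \tag{2}$$

**Runs.** Each level works in *runs* and discards its data when a new run begins. A run numbers its steps $n=1,2,\dots$. It has a nominal length $2^J$, which bounds its actual length. Level 1 has one run, with $J=\lceil\log_2T\rceil$.

When a run of level $q<Q$ begins, it draws an offset $\omega$ uniformly from $\{1,\dots,P\}$, where $P=\lceil d_{q+1}\rceil$. It starts a *child* run of level $q+1$ at step 1, with nominal length $2^\omega$. It starts another at each step $2^{\omega+rP}$, $r=0,1,\dots$, with nominal length $2^{\omega+(r+1)P}$. A child ends when the next child begins or its parent ends.

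**Statistics of a run.** Drop the index $q$. Phase $j\in\{0,\dots,J\}$ consists of the steps $2^j\le n<2^{j+1}$. Define
$$\ell_j=d+2+J-j,\qquad \Lambda_j=m+k\ell_j,\qquad \epsilon_j=\sqrt{\frac{8N\Lambda_j}{\pi2^j}}.$$
Phase $j$ is *active* if $\epsilon_j\le m$. Phase 0 is never active. With $p,S,\tilde S$ from Algorithm 1, the run maintains
$$H_i(n)=1+\sum_{s<n}\pi p_i(s),\qquad \hat\mu_i(n)=\frac{\sum_{s<n}\mathbf 1\{i\in S(s)\}f_i(s)}{H_i(n)},$$
$$\hat R_j=\frac8{\pi2^j}\sum_{s\text{ in phase }j-1}\ \sum_{i\in\tilde S(s)}f_i(s).$$
Here $\hat R_j$ estimates the average value of the run's greedy choices in the preceding phase.

---

**Algorithm 1** One round of SPREAD. We set $V^0=\mathcal B$, and each new run begins with $V^q=V^0$.

1. For $q=1,\dots,Q$, using the statistics of level $q$:
   - Replace $V^q$ by $V^q\cap V^{q-1}$.
   - If the current phase $j$ is active, delete every $v$ with $\langle\hat\mu,v\rangle<\hat R_j-6\epsilon_j$.
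   - If $V^q$ is empty, reset it to $V^{q-1}$.
   - Choose $b^q\in\arg\max_{v\in V^q}\langle\hat\mu,v\rangle$ and a cover $c^q$ of $V^q$. Set $w^q=b^q$.
2. For $q=Q,\dots,1$, set $p^q=(b^q+c^q+w^q+y^q)/4$. Here $y^Q=b^Q$, and otherwise $y^q=\sum_{q'>q}\pi_{q'}p^{q'}/\sum_{q'>q}\pi_{q'}$.
3. Sample $S^1,\dots,S^Q$ by Lemma 2 and pull their union.
4. Form $\tilde S^q$ by keeping each $i\in S^q$ independently with probability $b_i^q/(4p_i^q)$. Update the statistics.

---

The point $w^q$ has a separate role only in Section 2.4. The sets $V^q$ are nested, so $p^{q'}\in\mathrm{conv}\,V^q$ whenever $q'\ge q$.

**Theorem 1** *Let $L=\ln T+m\log^*\min\{m,T\}$. On every instance, SPREAD satisfies*
$$Regret_T=O\Big(\min\Big\{\frac{NL}{\Delta_{\min}},\ \sqrt{NLT}\Big\}\Big),\qquad E[\mathrm{Vio}(\tau)]\le0\quad\text{for all }\tau\le T.$$

**Proof sketch of Theorem 1.** The following lemma measures the effect of dependence when few arms are recorded per round. It is a sequential counterpart of Finner's inequality and the read-$k$ tail bound [16, 17].

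**Lemma 3** *Let $S(n)\subseteq[N]$ be sampled adaptively, with $|S(n)|\le k$ and conditional inclusion probabilities $r_i(n)$. Suppose $f(n)$ is independent of $S(n)$ and the past. Put*
$$M_i(n)=\sum_{s<n}\big(\mathbf 1\{i\in S(s)\}f_i(s)-r_i(s)\mu_i\big),\qquad H_i(n)=1+\sum_{s<n}r_i(s).$$
*For nonzero finite measures $\nu_i$ on $(-\infty,1]$, let $\Phi_i(n)=\int e^{\theta M_i(n)-\theta^2(H_i(n)-1)}\nu_i(d\theta)$. Then $\prod_i\Phi_i(n)^{1/k}$ is a supermartingale.*

Using this lemma, a run can retain $x^*$ with probability $1-e^{-d}$ at an exploration cost of order $N(m+kd)/\Delta_{\min}$. By (2), this is $O(N(m+d)/\Delta_{\min})$.

Each run also restricts all deeper levels to its surviving set. Their regret is then small outside a window of steps within a factor $\mathrm{poly}(d)$ of $mN/\Delta_{\min}^2$. The random offset ensures that this window meets only $1+O(d_{q+1}^{-1/2})$ children in expectation. Consequently, the costs of the levels add, giving $O(N(\log T+mQ)/\Delta_{\min})$.

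**Comparison with previous results.** Theorem 1 uses the same benchmark, gap and notion of violation as [1, Theorem 1]. Its coefficient of $\log T$ has the order obtained in [6] for independent arms, although it allows perfectly correlated arms. If the arms are independent, one level suffices.

**Proposition 1** *If the coordinates of $f(t)$ are independent, a one-level version of SPREAD has zero expected violation and regret $O(N(\log T+m)/\Delta_{\min})$.*

**Remark 1** The horizon need not be known. Put $L_0=m\log^*m$, and restart SPREAD with horizons $\lceil\exp(2^rL_0)\rceil$ for $r=0,1,\dots$. Restart $r$ contributes $O(N2^rL_0/\Delta_{\min})$ to the right side of (1), even if it is cut short. The total is $O(N(\log T+m\log^*m)/\Delta_{\min})$ for all $T$.

### 2.3 A lower bound for both terms

**Theorem 2** *Let $N\ge2m$, $0<\Delta\le1/8$ and $T\ge mN/\Delta^2$. There are linear constraints under which every algorithm has*
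$$Regret_T=\Omega\Big(\frac N\Delta\Big(m+\ln\frac{T\Delta^2}N\Big)\Big)$$
*on some instance with independent Bernoulli rewards, $|\mathcal X^*|=1$ and $\Delta_{\min}=\Delta$. This holds even if the algorithm knows $\Delta$ and may violate the long-term constraints.*

For $T\ge(N/\Delta^2)^2$, the bound is $\Omega(N(m+\log T)/\Delta)$.

**Basic analysis of Theorem 2.** For the term $mN/\Delta$, we take $\mathcal D$ to be the convex hull of an error-correcting code. This may require exponentially many constraints, which the model permits. Distinct codewords differ in $\Omega(m)$ arms, so an advantage of order $\Delta/m$ per arm creates a gap of $\Delta$. A coupling reduces learning to asking whether individual arms belong to the best codeword. The code forces $\Omega(N)$ negative answers, each costing regret $\Omega(m/\Delta)$.

### 2.4 An LP-based version of SPREAD and its theoretical performance

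SPREAD-LP is Algorithm 1 with $V^0=\mathcal D$, so every $V^q$ is a polytope. It has one additional step, immediately after $b^q$ is chosen. Write $b^q$ as a convex combination of points of $\mathcal B$, and let $\hat v$ have the largest weight.

- If $\hat v\in V^q$ and $2x-\hat v\in\mathcal D$ for every $x\in V^q$, *collapse* $V^q$ to $\{\hat v\}$ and set $b^q=c^q=w^q=\hat v$.
- Otherwise, choose $w^q\in V^q$ with $2w^q-\hat v\notin\mathcal D$. If no such point exists, set $w^q=b^q$.

**Theorem 3** *SPREAD-LP has zero expected violation and regret $O(\sqrt{NLT})$ on every instance. If $|\mathcal X^*|=1$, its regret is also $O(NL/\Delta_{\min})$. Round $t$ uses one flow decomposition and $O(Q(N\log2N+K))$ linear programs, each with $N$ variables and $O(N+K+Qt)$ constraints.*

**Intuition behind Theorem 3.** A collapse is safe because an extreme point is not the midpoint of two other feasible points. If the optimum is unique and no collapse occurs, then $b^q$ or $w^q$ has gap at least $\Delta_{\min}/2$. The estimation error that lets this point survive pays for the regret of the step.

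# A Proofs for Subsections 2.1 and 2.2

## A.1 Proof of Theorem 1

The conditional mean of $a(t)$ is $x(t)=\sum_q\pi_qp^q\in\mathcal D$. Since $g$ is affine, the violation bound follows.

Fix $\eta\in(0,m]$ and put $t_\eta=mN/\eta^2\ge1$. Define
$$\eta'=\begin{cases}0&\text{if }\eta\le\Delta_{\min}/2,\\ \eta&\text{otherwise,}\end{cases}\qquad \Gamma_\eta(x)=(\Delta_x-\eta')_+.$$

Consider a run $\rho$ of level $q$. Its probabilities, expectations and $L^2$ norms are conditional on the history at its start. This history includes the offsets of its ancestors, but not its own offset. Let $V(n)$ be its set after the update at step $n$, with $V(0)=V^0$. Let $\bar R_j$ be the average of $\langle\mu,b(s)\rangle$ over phase $j-1$.

We use two lemmas, proved below.

**Lemma 4** *Each run $\rho$ has an event $\mathcal G_\rho$ of probability at least $1-e^{-d}$ with the following property. Let $\mathcal E_\rho$ be the intersection of these events over $\rho$ and its ancestors. On $\mathcal E_\rho$, every step satisfies $x^*\in V(n)\subseteq V(n-1)$ and*
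$$\sum_i\frac{x_i}{H_i(n)}\le\frac{8N}{\pi n}\qquad(x\in\mathrm{conv}\,V(n)). \tag{3}$$
*If the step belongs to an active phase $j$, then also*
$$\langle\mu-\hat\mu(n),x^*\rangle\le4\epsilon_j,\qquad |\hat R_j-\bar R_j|\le2\epsilon_j. \tag{4}$$

Call the run *short* if $2^J\le2^{6d}t_\eta$. Define its window $I=(t_\eta/d^2,\ 2^{21}d^2t_\eta)$, and put
$$u_n(\eta)=\mathbf 1_{\mathcal E_\rho}\max\Big\{\Gamma_\eta(p^q(n)),\ \sum_{q'>q}\pi_{q'}\Gamma_\eta(p^{q'}(n))\Big\}.$$
All points here are indexed by the steps of $\rho$.

**Lemma 5** *For a short run,*
$$\text{(a)}\quad\Big\|\sum_nu_n(\eta)\Big\|_{L^2}\le\frac{CN(m+d)}{\pi\eta},\qquad\text{(b)}\quad E\sum_{n\notin I}u_n(\eta)\le\frac{CmN}\eta.$$

Define
$$U_\rho=\mathbf 1_{\mathcal E_\rho}\sum_n\sum_{q'\ge q}\pi_{q'}\Gamma_\eta(p^{q'}(n)).$$
Let $A_q$ be the supremum of $EU_\rho$ over short runs of level $q$ and their starting histories. Lemma 5(a) gives $A_Q\le CN(m+d_Q)/\eta$.

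Now let $q<Q$, and write $d=d_q$ and $d'=d_{q+1}$, so that $d=e^{\sqrt{d'}}$. Call a child *relevant* if one of its steps lies in $I$.

A child's nominal length is at most $2^P$ times its starting step. For a relevant child, this is at most
$$2^{d'+22+3\sqrt{d'}}\,t_\eta\le2^{6d'}t_\eta,$$
because $d'>7$. Thus every relevant child is short.

The window contains at most $22+6\sqrt{d'}$ powers of two. Each is of the form $2^{\omega+rP}$ with probability at most $1/d'$. Hence the expected number of relevant children is at most $1+15/\sqrt{d'}$. Which children are relevant is determined by $\omega$, before any child begins.

Let $F$ be the event that $\mathcal G_{\rho'}$ fails for some relevant child $\rho'$. Then $\Pr[F]\le Ce^{-d'}$, and
$$U_\rho\le\pi\sum_nu_n(\eta)+\sum_{n\notin I}u_n(\eta)+\mathbf 1_F\sum_nu_n(\eta)+\sum_{\rho'\text{ relevant}}U_{\rho'}.$$
By Cauchy–Schwarz, Lemma 5(a) and (2), the third term has expectation at most $Cde^{-d'/2}N(m+d)/\eta$. The factor $de^{-d'/2}=e^{\sqrt{d'}-d'/2}$ is bounded. Therefore
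$$A_q\le\frac{CN(m+d_q)}\eta+\Big(1+\frac{15}{\sqrt{d_{q+1}}}\Big)A_{q+1}.$$
Since $d_{q+1}\le d_q/2$ and $d_Q\ge4$, the product of the factors in parentheses is bounded by an absolute constant. Also $\sum_qd_q\le2d_1$. It follows that $A_1\le CN(mQ+d_1)/\eta$.

The run of level 1 is short, since $J\le2d_1$. Its failure event contributes at most $mTe^{-d_1}\le mN/\eta$ to the regret. Moreover, $\Delta_{x(t)}\le\eta'+\sum_q\pi_q\Gamma_\eta(p^q)$. By (1),
$$Regret_T\le T\eta'+\frac{CN(mQ+\ln T)}\eta. \tag{5}$$

If $\ln T\le m^2$, then $\log^*T=O(\log^*\min\{m,T\})$. Otherwise $m\log^*T\le\sqrt{\ln T}\log^*T=O(\ln T)$. In both cases $mQ+\ln T=O(L)$.

Taking $\eta=\Delta_{\min}/2$ in (5) proves the problem-dependent bound. For the other bound, take $\eta=\sqrt{NL/T}$ if this is at most $m$. If it is larger, then $Regret_T\le mT\le\sqrt{NLT}$. ∎

## A.2 Proofs of Lemmas 1 and 2

For Lemma 1, ignore coordinates that vanish throughout $V$. If none remain, take $c=0$. Otherwise choose a maximizer over $V$ of each remaining coordinate, and let $c$ be their average. The potential $\sum_i\ln c_i$ is within $N\ln N$ of its maximum over $\mathrm{conv}\,V$.

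While some $x\in V$ has $\sum_ix_i/c_i>2N$, replace $c$ by $(c+\beta x)/(1+\beta)$, where $\beta=1/(2N)$. The potential increases by at least
$$\ln\Big(1+\beta\sum_ix_i/c_i\Big)-N\ln(1+\beta)\ge\ln2-\tfrac12>0.$$
So there are $O(N\log2N)$ updates.

For Lemma 2, build a network with the following edges:

- source to a hub, with capacity $m$;
- hub to each level $q$, with capacity $\lceil\pi_qm\rceil$;
- each level to each arm, and each arm to the sink, with capacity 1.

Sending $\pi_qp_i^q$ through level $q$ and arm $i$ gives a feasible flow. Since capacities are integral, this flow is a convex combination of integral flows. Sample one, and let $S^q$ contain the arms that receive flow from $q$. ∎

## A.3 Proof of Lemma 3

Condition on the past before step $n$. Put $\xi_i(\theta)=r_i(n)(\theta\mu_i+\theta^2)$. Let $\tilde\nu_i$ be the probability measure proportional to
$$e^{\theta M_i(n)-\theta^2(H_i(n)-1)-\xi_i(\theta)}\nu_i(d\theta),$$
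and let $\psi_i=\int e^{\theta\mathbf 1\{i\in S(n)\}f_i(n)}\,d\tilde\nu_i$. Jensen's inequality gives
$$\frac{\Phi_i(n+1)}{\Phi_i(n)}=\frac{\psi_i}{\int e^{\xi_i}d\tilde\nu_i}\le\psi_i\exp\Big(-\int\xi_i\,d\tilde\nu_i\Big).$$

Since $e^u\le1+u+u^2$ for $u\le1$, we have $E[\psi_i-1]\le\int\xi_i\,d\tilde\nu_i$. At most $k$ of the $\psi_i$ differ from 1. The AM–GM inequality therefore yields
$$E\prod_i\psi_i^{1/k}\le1+\frac1k\sum_iE[\psi_i-1]\le\exp\Big(\frac1k\sum_i\int\xi_i\,d\tilde\nu_i\Big). \tag{6}$$
Combining the last two displays proves the lemma. ∎

## A.4 Proof of Lemma 4

Use the notation of Lemma 3 with $r_i(n)=\pi p_i(n)$. Then
$$\hat\mu_i-\mu_i=(M_i-\mu_i)/H_i. \tag{7}$$
We use Ville's inequality: a nonnegative supermartingale ever exceeds $e^\ell$ times its initial value with probability at most $e^{-\ell}$.

**Underestimation of $x^*$.** Fix an active phase $j$ and put $\lambda=\Lambda_j/\epsilon_j\ge1$. Define $Z_i(n)=(-M_i(n)-2\lambda)_+/H_i(n)$. Let $\nu_i$ consist of a unit mass at 0 and the density $x_i^*\lambda e^{\lambda\theta}$ on $\theta<0$.

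If $Z_i>0$ and $0\le u\le Z_i$, then $-uM_i-u^2H_i\ge2\lambda u$. Hence
$$\Phi_i\ge1+x_i^*\int_0^{Z_i}\lambda e^{\lambda u}du=1+x_i^*(e^{\lambda Z_i}-1)\ge e^{\lambda x_i^*Z_i}.$$
The last step uses convexity and $x_i^*\in[0,1]$. The inequality also holds when $Z_i=0$.

Initially $\prod_i\Phi_i=\prod_i(1+x_i^*)\le e^m$. By Lemma 3 and Ville's inequality, with probability at least $1-e^{-\ell_j}$,
$$\sum_ix_i^*Z_i(n)\le(m+k\ell_j)/\lambda=\epsilon_j\quad\text{for all }n. \tag{8}$$

**The greedy value.** The set $\tilde S(s)$ has size at most $k$ and marginals $\pi b_i(s)/4$. Apply Lemma 3 to these sets during phase $j-1$, with every $\nu_i$ a unit mass at $\theta=\epsilon_j/m\le1$. Apply it again with $-\theta$.

Put $\gamma=\pi2^j/8=N\Lambda_j/\epsilon_j^2$. At the end of that phase, the variables of this application satisfy $\sum_iM_i=\gamma(\hat R_j-\bar R_j)$ and $\sum_i(H_i-1)\le\gamma m$. Except with probability $2e^{-\ell_j}$,
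$$|\hat R_j-\bar R_j|\le\theta m+\frac{k\ell_j}{\theta\gamma}\le2\epsilon_j. \tag{9}$$

Let $\mathcal G_\rho$ be the event that (8) and (9) hold for every active phase the run reaches. Its failure probability is at most $3\sum_{j\le J}e^{-\ell_j}\le e^{-d}$.

**Survival and coverage.** Work on $\mathcal E_\rho$. By induction on the level, the parent's set always contains $x^*$. We now induct on $n$.

Put $c(0)=(1,\dots,1)$, so that $H_i(n)\ge\frac\pi4\sum_{s=0}^{n-1}c_i(s)$. If $x\in\mathrm{conv}\,V(s)$ for every $s<n$, convexity of $u\mapsto1/u$ and Lemma 1 give
$$\sum_i\frac{x_i}{H_i(n)}\le\frac4{\pi n^2}\sum_{s=0}^{n-1}\sum_i\frac{x_i}{c_i(s)}\le\frac{8N}{\pi n}. \tag{10}$$
This applies to $x^*$. In an active phase $j$, the right side is at most $\epsilon_j^2/\Lambda_j$. By (7) and (8),
$$\langle\mu-\hat\mu,x^*\rangle\le(1+2\lambda)\sum_i\frac{x_i^*}{H_i}+\sum_ix_i^*Z_i\le4\epsilon_j.$$
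Together with (9), this gives $\langle\hat\mu,x^*\rangle\ge\bar R_j-4\epsilon_j\ge\hat R_j-6\epsilon_j$.

Thus $x^*$ survives, no reset occurs, and $V(n)\subseteq V(n-1)$. The same conclusions are immediate in an inactive phase. Finally, (10) proves (3). ∎

## A.5 Proof of Lemma 5

We first bound the accumulated overestimation of one arm. For $\lambda\ge0$ and $z>0$, define
$$o_i(n)=\Big(\frac{M_i(n)-\lambda}{H_i(n)}-z\Big)_+,\qquad Y_i=\sum_n\pi p_i(n)o_i(n).$$

**Lemma 6** $\|Y_i\|_{L^2}\le Cz^{-1}e^{-\sqrt{\lambda z/2}}$.

*Proof.* For each integer $h\ge0$, put $X_h=\max\{M_i(n):H_i(n)<2^{h+1}\}$. The steps with $2^h\le H_i(n)<2^{h+1}$ have total weight $\sum\pi p_i(n)\le2^{h+1}$. Thus
$$Y_i\le2\sum_{h\ge0}(X_h-\lambda-z2^h)_+.$$
Apply Lemma 3 to arm $i$ alone, with $k=1$ and a unit mass at $\theta=2^{-h/2}$. Ville's inequality gives $\Pr[X_h>u]\le e^{2-\theta u}$. Integrating this tail, we obtain
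$$\|(X_h-\lambda-z2^h)_+\|_{L^2}\le C2^{h/2}\exp\big(-\tfrac12\lambda2^{-h/2}-\tfrac12z2^{h/2}\big).$$
Now $\frac12\lambda2^{-h/2}+\frac14z2^{h/2}\ge\sqrt{\lambda z/2}$, and $\sum_h2^{h/2}e^{-z2^{h/2}/4}\le C/z$. The triangle inequality finishes the proof. ∎

**The gap of a survivor.** Work on $\mathcal E_\rho$. Put $z=\eta/(16m)$, and choose an integer $j_0\ge0$ and $\lambda\ge0$ with
$$16N\lambda/(\pi2^{j_0})\le\eta/16. \tag{11}$$
By (3) and (7), for $n\ge2^{j_0-1}$ and $x\in\mathrm{conv}\,V(n)$,
$$\langle\hat\mu(n)-\mu,x\rangle\le\eta/8+\langle o(n),x\rangle. \tag{12}$$

Let $\bar o_j$ be the average of $\langle o(s),b(s)\rangle$ over phase $j-1$, with $\bar o_0=0$. Since $\ell_j\ge6$, we have $\Lambda_j\ge\frac67\Lambda_{j-1}$. In particular, $\epsilon_{j-1}\le2\epsilon_j$.

Suppose $j\ge j_0$ is active and $s$ belongs to phase $j-1$. Then
$$\Delta_{b(s)}\le4\epsilon_{j-1}+\eta/8+\langle o(s),b(s)\rangle.$$
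If phase $j-1$ is active, this follows from the choice of $b(s)$, (4) and (12). Otherwise it follows from $\Delta_{b(s)}\le m<\epsilon_{j-1}$. Averaging gives
$$\langle\mu,x^*\rangle-\bar R_j\le8\epsilon_j+\eta/8+\bar o_j.$$

At a step $n$ of phase $j$, the deletion rule and (4) give $\langle\hat\mu(n),x\rangle\ge\bar R_j-8\epsilon_j$ for all $x\in\mathrm{conv}\,V(n)$. Using (12) again,
$$\Delta_x\le\eta/2+\alpha_j+\langle o(n),x\rangle,\qquad\alpha_j:=(16\epsilon_j-\eta/4)_++\bar o_j. \tag{13}$$
This also holds in inactive phases, where $\Delta_x\le m<\epsilon_j$.

**Using the minimum gap.** We claim that
$$\Gamma_\eta(x)\le2\alpha_j+2\langle o(n),x\rangle+4\langle o(n),p(n)\rangle\qquad(x\in\mathrm{conv}\,V(n)). \tag{14}$$
If $\eta'=\eta$, this is immediate from (13). If $\eta'=0$, each $v\in V(n)$ has $\Delta_v=0$ or $\Delta_v\ge\eta$. In both cases (13) implies $\Delta_v\le2\alpha_j+2\langle o(n),v\rangle$. Taking convex combinations proves (14).

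Since $\sum_{q'>q}\pi_{q'}p^{q'}\le y^q\le4p^q$ coordinatewise, (14) yields $u_n(\eta)\le2\alpha_j+12\langle o(n),p(n)\rangle$. Since $b\le4p$, we also have $\sum_j2^j\bar o_j\le8\sum_s\langle o(s),p(s)\rangle$, where $j$ ranges over the phases reached. Therefore
$$\pi\sum_{n\ge2^{j_0}}u_n(\eta)\le2\pi\sum_{j=j_0}^J2^j(16\epsilon_j-\eta/4)_++28\sum_iY_i. \tag{15}$$
Outside $\mathcal E_\rho$ the left side is zero, so (15) always holds.

**Part (a).** We prove this under the weaker condition $2^J\le2^{8d}t_\eta$. Take $j_0=0$ and $\lambda=0$. By Lemma 6, the last term of (15) has $L^2$ norm at most $CmN/\eta$.

Let $j^*\le J$ be the last phase with $\epsilon_j>\eta/64$. Every $j\le J$ with $2^j\le t_\eta$ has this property. Hence $J-j^*\le8d+1$, and (2) gives $\Lambda_{j^*}\le C(m+d)$.

The numbers $\pi2^j\epsilon_j=\sqrt{8\pi N\Lambda_j2^j}$ increase by a factor of at least $\sqrt{12/7}$ per phase. The first term of (15) is thus at most
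$$C\pi2^{j^*}\epsilon_{j^*}=\frac{8CN\Lambda_{j^*}}{\epsilon_{j^*}}=O\Big(\frac{N(m+d)}\eta\Big).$$

**Part (b), late steps.** Let $j_0$ be the least integer with $2^{j_0}\ge2^{20}d^2t_\eta$, and take $\lambda=2d/z$. Since $\pi\ge2/d$, condition (11) holds.

For $j_0\le j\le J$, shortness gives $\ell_j\le8d$. By (2), $\Lambda_j\le41md$, so
$$\epsilon_j^2\le164\eta^2/2^{20}\le(\eta/64)^2.$$
The first term of (15) vanishes. Lemma 6 now gives
$$E\sum_{n\ge2^{j_0}}u_n(\eta)\le Cde^{-\sqrt d}\,mN/\eta\le CmN/\eta.$$
This covers all steps after the window.

**Part (b), early steps.** Put $\tilde\eta=d^2\eta$. If $\tilde\eta>m$, then $u_n(\eta)\le\tilde\eta$, and the steps $n\le t_\eta/d^2$ contribute at most $mN/\eta$.

Otherwise use $u_n(\eta)\le\tilde\eta+u_n(\tilde\eta)$. Since $d^4\le2^{2d}$ for $d\ge4$, we have $2^J\le2^{8d}t_{\tilde\eta}$. Part (a), applied with $\tilde\eta$, gives
$$E\sum_{n\le t_\eta/d^2}u_n(\eta)\le\frac{mN}\eta+\frac{CdN(m+d)}{d^2\eta}=O\Big(\frac{mN}\eta\Big).\qquad∎$$

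## A.6 Proof of Proposition 1

Use one level, with $d=\max\{\ln T,4\}$ and $\pi=1$, and set $k=1$ in the definition of $\Lambda_j$. Sample $S$ by dependent rounding [18]. This gives marginals $p_i$, size at most $\lceil\|p\|_1\rceil\le m$, and, for every $A\subseteq[N]$,
$$\Pr[A\subseteq S]\le\prod_{i\in A}p_i,\qquad\Pr[A\cap S=\emptyset]\le\prod_{i\in A}(1-p_i).$$
Consequently,
$$E\prod_i(1+\beta_i\mathbf 1\{i\in S\})\le\prod_i(1+\beta_ip_i) \tag{16}$$
whenever all $\beta_i\ge0$ or all $\beta_i\in[-1,0]$. To see this, expand in the indicators of $i\in S$ in the first case, and of $i\notin S$ in the second.

In each application of Lemma 3 above, all the measures are supported on the same side of zero. By independence of the rewards, $E[\prod_i\psi_i\mid S]$ is then a product of the form in (16). The same holds after the independent thinning that produces $\tilde S$. Hence $E\prod_i\psi_i\le\prod_iE\psi_i\le\exp(\sum_i\int\xi_i\,d\tilde\nu_i)$, which is the conclusion of (6) with $k=1$.

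The proofs of Lemmas 4, 5(a) and 6 therefore apply. Taking $\eta=\Delta_{\min}/2$ gives regret at most $CN(m+d)/\eta+mTe^{-d}$. The conditional mean action lies in $\mathcal D$, so the violation bound holds as before. ∎

# B Proofs for Subsection 2.3

We prove Theorem 2 using two families of instances. In both, $x^*$ is integral, so (1) is an equality. The theorem follows by choosing the family with the larger lower bound. For $m<32$, the first family suffices.

## B.1 The logarithmic term

This is the standard change-of-measure argument. Take $g\equiv0$. In instance 0, arms $1,\dots,m-1$ have mean 1, arm $m$ has mean $\frac12+\Delta$, and all other arms have mean $\frac12$. In instance $i>m$, the mean of arm $i$ is raised to $\frac12+2\Delta$. Each instance has a unique optimum and $\Delta_{\min}=\Delta$.

Let $R$ be the largest regret on these instances, and let $h_i$ count the pulls of arm $i$. Write $P_i$ for the law of the history in instance $i$. For $i>m$, each pull of arm $i$ costs at least $\Delta$ in instance 0. Each round without it costs at least $\Delta$ in instance $i$.

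The chain rule gives
$$\mathrm{KL}(P_0,P_i)=-\tfrac12\ln(1-16\Delta^2)E_0h_i\le11\Delta^2E_0h_i.$$
The Bretagnolle–Huber inequality [9, Theorem 14.2] states that $P_0(A)+P_i(A^c)\ge\frac12e^{-\mathrm{KL}(P_0,P_i)}$ for every event $A$. Taking $A=\{h_i>T/2\}$ yields
$$2R\ge\tfrac14T\Delta\exp(-11\Delta^2E_0h_i).$$

Since $R\ge\Delta\sum_{i>m}E_0h_i$ and $N-m\ge N/2$, some $i>m$ has $E_0h_i\le2R/(N\Delta)$. With $u=R\Delta/N$, we obtain $8ue^{22u}\ge T\Delta^2/N\ge1$. Hence
$$R=\Omega\Big(\frac N\Delta\Big(1+\ln\frac{T\Delta^2}N\Big)\Big).$$

## B.2 The term $mN/\Delta$

Assume $m\ge32$. Let $\sigma\ge2$ be the largest power of two with $\sigma m\le N$. Put $s=\lfloor m/32\rfloor\ge m/64$ and $r=s\sigma/30\ge N/3840$.

**The code.** Choose a uniformly random subspace of $\mathbb F_\sigma^m$ of dimension $\lfloor m/2\rfloor$. A fixed nonzero vector belongs to it with probability at most $\sigma^{-(m-1)/2}$. The same bound holds for its dual. The number of vectors with at most $s$ nonzero entries is at most
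$$\binom ms\sigma^s\le(32e\sigma)^{m/32}\le\sigma^{m/4}.$$
By a union bound, some linear code and its dual both have minimum distance greater than $s$. Fix such a code, with minimum distance $\delta\in(m/32,m]$. The dual distance implies that any $s$ positions of a uniform codeword are independent and uniform.

**The instances.** Identify $\sigma m$ of the arms with pairs (position, symbol). Each codeword is then a set $x$ of $m$ arms, which we identify with its indicator vector. For uniform $x$,
$$\Pr[A\subseteq x]\le\sigma^{-s}\quad\text{for every set }A\text{ of }s\text{ arms}. \tag{17}$$

Let $\mathcal D$ be the convex hull of these vectors. In instance $x$, arm $i$ has mean $\frac12+\varepsilon x_i$, where $\varepsilon=\Delta/\delta\le1/8$. The unique optimum is $x$, and linearity of the code gives $\Delta_{\min}=\Delta$. Any set $a$ of at most $m$ arms satisfies
$$\langle\mu,x-a\rangle\ge\varepsilon|x\setminus a|\ge\varepsilon|a\setminus x|. \tag{18}$$

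**Reduction to membership queries.** Put $h=\lfloor\kappa/\varepsilon^2\rfloor$, for a small absolute constant $\kappa\le1/2$. Give each arm two reward sequences, one i.i.d. Bernoulli$(\frac12)$ and one i.i.d. Bernoulli$(\frac12+\varepsilon)$. Couple their first $h$ entries maximally, independently across arms and independently of $x$. Successive pulls of arm $i$ read the second sequence if $i\in x$, and the first otherwise.

Call an arm *exposed* if its sequences differ within the first $h$ entries. By Pinsker's inequality, this has probability at most $\sqrt{2h\varepsilon^2}\le\sqrt{2\kappa}$. Choose $\kappa$ so that $\sqrt{2\kappa}N\le r/16$. With probability at least $7/8$, at most $r/2$ arms are exposed.

Call an arm *heavy* if it is pulled more than $h$ times. Condition on all the sequences and on the algorithm's random seed. We can simulate the algorithm without knowing $x$. For each arm $i$, ask whether $i\in x$ when the algorithm first reads either a differing entry or entry $h+1$. This is a deterministic decision tree. Every heavy arm is queried, and every queried arm is heavy or exposed.

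**Counting the answers.** Let $W$ be the event that the tree receives its $s$-th positive answer after at most $r$ negative answers. There are at most $\binom{\lfloor r\rfloor+s}s$ such answer sequences. Each specifies $s$ distinct arms that must belong to $x$.

Take $\theta=3/(2\sigma)\le3/4$, so that $-\ln(1-\theta)\le2\theta$. By (17) and the binomial theorem,
$$\Pr[W]\le\binom{\lfloor r\rfloor+s}s\sigma^{-s}\le(\theta\sigma)^{-s}(1-\theta)^{-r}\le\big(\tfrac23e^{1/10}\big)^s\le\tfrac34.$$

Thus, with probability at least $1/8$, $W$ fails and at most $r/2$ arms are exposed. One of two cases then occurs.

- Fewer than $s$ arms of $x$ are heavy. Since $h\le\kappa m^2/\Delta^2\le T/2$, (18) shows that the sum of the gaps is at least $\varepsilon(m-s)(T-h)\ge\Delta T/4\ge mN/(4\Delta)$.
- More than $r/2$ arms outside $x$ are heavy. By (18), the sum of the gaps is at least $\varepsilon(h+1)r/2\ge\kappa r/(2\varepsilon)=\Omega(mN/\Delta)$.

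The sum of the gaps is always nonnegative. Averaging over $x$ therefore gives an instance with regret $\Omega(mN/\Delta)$. ∎

# C Proofs for Subsection 2.4

## C.1 Proof of Theorem 3

The conditional mean action still belongs to $\mathcal D$, which gives the violation bound. For the regret, follow Appendix A, but set $\eta'=0$ only when both $|\mathcal X^*|=1$ and $\eta\le\Delta_{\min}/2$. Otherwise set $\eta'=\eta$. Two steps need checking.

**A collapse preserves $x^*$.** Suppose $x^*\in V$ before a collapse. Then $x^*$ is the midpoint of $\hat v$ and $2x^*-\hat v$, both of which lie in $\mathcal D$. Since $x^*$ is extreme, $\hat v=x^*$. Lemma 4 therefore remains valid, and so does (13).

**Inequality (14) holds.** Only the case $\eta'=0$ needs a new argument. Work on $\mathcal E_\rho$. If a collapse occurs, then $V(n)=\{x^*\}$ and (14) is trivial. Suppose there is no collapse.

Consider any $x\in\mathcal D$ with $\Delta_x<\Delta_{\min}/2$. Since the optimum is unique, every decomposition of $x$ into extreme points gives $x^*$ weight greater than $1/2$. In particular, $2x-x^*\in\mathcal D$.

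If $\Delta_b<\Delta_{\min}/2$, it follows that $\hat v=x^*\in V(n)$. As there is no collapse, $w$ satisfies $2w-x^*\notin\mathcal D$, so $\Delta_w\ge\Delta_{\min}/2$. In either case, some $x'\in\{b,w\}$ has $\Delta_{x'}\ge\Delta_{\min}/2\ge\eta$.

Apply (13) to $x'$ and use $x'\le4p(n)$. This gives
$$\eta/2\le\alpha_j+4\langle o(n),p(n)\rangle.$$
Substituting into (13) for a general $x\in V(n)$ proves (14). The rest of Appendix A is unchanged, so (5) gives both regret bounds.

**Computation.** Each $V^q$ is a single point or the intersection of $\mathcal D$ with at most $Qt$ half-spaces. Its cover takes $O(N\log2N)$ linear programs by Lemma 1. A Carathéodory decomposition of $b^q$ takes $O(N)$. Testing the collapse condition and finding $w^q$ take one linear program for each of the $K+2N+1$ inequalities defining $\mathcal D$. Summing over the levels gives the stated count. ∎
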